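\documentclass[floatfix,nofootinbib,notitlepage]{revtex4-1}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\pol}{pol}
\def\cc{\mathbb{C}}
\def\ee{\mathbb{E}}
\def\ii{\mathbb{I}}
\def\one{\mathbf{1}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cM{\mathcal{M}}
\newcommand{\op}[1]{\|#1\|_\infty}
\newcommand{\fro}[1]{\|#1\|_F}

\begin{document}

\title{Decomposing Compact Group Representations under Small Constant Noise\\ in Nearly Matrix Multiplication Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a randomized algorithm that fully decomposes an $n$-dimensional unitary representation of a compact group, using only noisy images of $O(\log^3 n)$ Haar-random elements.
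The noise may be any fixed function on the group with spectral norm at most $\epsilon_0\leq 10^{-5}$, a threshold that depends on neither the group nor $n$.
With high probability, the algorithm returns the exact dimensions and multiplicities of the irreducible components, and a change of basis within $9\epsilon_0+1/\mathrm{poly}(n)$ of an exact one in spectral norm.
It takes $O(n^\omega\,\mathrm{polylog}\,n)$ operations in exact arithmetic, where $O(n^\omega)$, $\omega>2$, is the cost of a matrix product.
At this noise level, the usual approach of separating the eigenvalues of a random invariant matrix is not available.
We instead alternate group averaging with spectral truncation at a random threshold, and prove that this creates a spectral gap of constant size.
We also treat arbitrary matrix $*$-algebras given by a fixed list of unitary generators with constant spectral gap.
There, the tolerable noise is $\Theta(1/\log n)$: our algorithm works below this scale, while above it the data need not even determine the block dimensions.
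\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A semi-definite program that is invariant under a group splits into smaller programs, once the group action has been decomposed into irreducible representations~\cite{invariant-sdps}.
What one needs for this are the dimensions of the irreducible components, their multiplicities, and a change of basis that exhibits them.
A numerical method for this task should meet three requirements:
\begin{enumerate}
\item It should provably find the complete decomposition, including the identification of equivalent components.
\item It should cost little more than a few matrix products.
\item The precision it demands of its input should not deteriorate with the dimension $n$.
\end{enumerate}

Most existing methods go back to Dixon's idea of diagonalizing an element of the commutant~\cite{dixon}, or diagonalize a generic element of the algebra itself~\cite{mkkk}.
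The RepLAB package~\cite{replab} follows the first approach and needs only Haar-random group elements.
Its authors list the running time and the numerical robustness of the method as open questions~\cite[Sec.~4]{replab}.
Rigorous treatments of noisy input are due to Babai and Friedl for finite groups~\cite{babai91} and to Maehara and Murota for $*$-algebras~\cite{error-controlled}.
According to the comparison in~\cite{certifying}, these take time $O(n^5)$ and $O(n^6)$, respectively.
For commuting families, the robustness of diagonalizing a random element is analyzed in~\cite{rjd}.

Our starting point is the work of Montealegre-Mora, Rosset, Bancal and Gross~\cite{certifying}.
From Haar samples, they certify that a \emph{given} subspace of dimension $d$ is close to an irreducible one.
Their main result assumes entrywise errors $o(1/(n^3\log n))$, and uses $O(n^3\log n)$ operations and $O(d^2\log d)$ group multiplications.
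Finding the subspace is left to a heuristic.

The third requirement is the hard one.
A Hermitian matrix of norm one that separates $\Omega(n)$ components has eigenvalue gaps $O(1/n)$, so a perturbation of constant size can mix its eigenspaces.
Recursive bisection does not obviously help, because a random element of the commutant need not have a large gap anywhere in its spectrum.
On the other hand, dimension-independent stability theorems are known for representations~\cite{kazhdan} and for operator algebras~\cite{christensen}.
The closest to our problem is Kitaev's theorem that finite-dimensional approximate $C^*$-algebras are close to exact ones~\cite{kitaev}.
It does not assume that an exact algebra is nearby, as we do.
However, it obtains non-trivial approximate projections from the Lefschetz--Hopf fixed point theorem, which does not provide an efficient way to find them.

We show that all three requirements can be met at once.
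Below, $\op{\cdot}$ is the spectral norm, and $\omega>2$ is any exponent such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations.

\begin{result}
\label{res:main}
Let $\rho$ be a continuous unitary representation of a compact group $G$ on $\cc^n$.
Assume that:
\begin{enumerate}
\item A fixed measurable function $\tilde\rho:G\to\cc^{n\times n}$ satisfies $\op{\tilde\rho(g)-\rho(g)}\leq\epsilon_0\leq10^{-5}$ for all $g$.
\item One can obtain the matrices $\tilde\rho(g)$ for independent Haar-random $g\in G$.
\end{enumerate}
Then there is an algorithm that, given $\tau,p\in(0,1/2)$, returns a list of pairs $(d_\lambda,m_\lambda)$ and a unitary $W$, such that with probability at least $1-p$:
\begin{enumerate}
\item{}[Structure]
The inequivalent irreducible components $\rho_\lambda$ of $\rho$ have exactly the dimensions $d_\lambda$ and multiplicities $m_\lambda$.
\item{}[Accuracy]
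There is a unitary $T$ with
\begin{align*}
\op{W-T}\leq 9\epsilon_0+\tau,
\qquad
T^\dagger\rho(g)T=\bigoplus_\lambda \ii_{m_\lambda}\otimes\rho_\lambda(g)\quad\forall\,g\in G.
\end{align*}
\item{}[Runtime]
With $\ell=\log(n/p\tau)$, the algorithm uses $O(\ell^3)$ samples and $O(n^\omega\,\mathrm{poly}(\ell))$ operations in exact arithmetic.
\end{enumerate}
\end{result}

The algorithm never sees or multiplies group elements, and it does not need to know $\epsilon_0$.
Entrywise errors of $10^{-5}/n$ are small enough.
An error of order $\epsilon_0$ in $W$ is unavoidable in general, since $\tilde\rho$ could be a slightly rotated copy of $\rho$.
By Kazhdan's theorem~\cite{kazhdan}, the first assumption holds for some $\rho$ whenever $G$ is finite and $\tilde\rho$ is unitary and multiplicative up to $5\cdot10^{-6}$ in spectral norm.

The main new ingredient is a simple iteration.
Take a projection, average it over the noisy group action, and replace the outcome by its spectral projection above a random threshold.
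Call an eigenvalue of the \emph{exact} average undecided if it lies in $[1/4,3/4]$.
We prove that each step halves the expected number of undecided eigenvalues, and that no decided eigenvalue is ever lost.
Since this number is an integer, it vanishes after $O(\log n)$ steps, even though the noise does not decrease.
The projection is then close to an invariant one in spectral norm.

The remaining ingredients adapt known ideas.
Averaging over a spectral threshold is familiar from Connes' work~\cite{connes}, where it gives Hilbert--Schmidt estimates.
Replacing the Haar integral by $O(\log n)$ samples is taken from~\cite{certifying}, and matching equivalent blocks with a random invariant matrix from~\cite{replab}.
Alternating between splitting and error reduction follows~\cite{kitaev}, and our error reduction is an averaging argument in the tradition of~\cite{gkr,kazhdan,christensen}.

An appendix of~\cite{certifying} considers a user who knows only a fixed set of generators.
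Our method covers this scenario, for arbitrary $*$-algebras, and we determine how much noise it allows.
Say that unitaries $U_1,\dots,U_h$ have \emph{gap} $\gamma\in(0,1]$ if $\frac1h\sum_j\fro{[U_j,X]}^2\geq\gamma\fro{X}^2$ for all $X$ orthogonal to their commutant, where $\fro{\cdot}$ is the Frobenius norm.

\begin{result}
\label{res:generators}
There are universal constants $c_0,C_0,\gamma_0>0$ with the following properties.
Suppose that unitaries $U_1,\dots,U_h\in\cc^{n\times n}$ with a known gap $\gamma$ are given up to errors $\epsilon_0$ in spectral norm.
\begin{enumerate}
\item{}[Algorithm]
If $\epsilon_0\leq c_0\gamma/\log n$, then with probability at least $1-p$ one can find the exact dimensions and multiplicities of the $*$-algebra they generate, and a change of basis within $C_0\epsilon_0\gamma^{-1}\log n+\tau$ of an exact one.
This takes $O(\gamma^{-1}n^\omega\,\mathrm{poly}(\ell))$ operations.
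\item{}[Obstruction]
For infinitely many $N$, there are two quadruples of unitaries of size $n=3N$, both with gap $\gamma_0$, that differ by at most $C_0/\log n$ in spectral norm.
The irreducible components of the first have dimensions $N$ and $2N$.
Those of the second have dimensions $N-1$ and $2N+1$.
\end{enumerate}
\end{result}

At constant gap, the worst-case noise threshold for fixed generators is thus $\Theta(1/\log n)$, and Haar sampling is strictly more robust.
We do not claim that the dependence on $\gamma$ is optimal.
Our constants have not been optimized, and those hidden in the runtime are large.
The bound on the noise is an assumption, which the algorithm does not verify.

Sec.~\ref{sec:prelim} fixes the setting.
Sec.~\ref{sec:split} shows how to split one invariant block in two, and Sec.~\ref{sec:full} builds the full decomposition from this.
Sec.~\ref{sec:time} counts operations and completes the proof of Result~\ref{res:main}.
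Three auxiliary statements are proved in App.~\ref{app:proofs}, and Result~\ref{res:generators} in App.~\ref{app:generators}.

\section{Mathematical setting}
\label{sec:prelim}

Let $\cA\subset\cc^{n\times n}$, $n\geq2$, be a unital $*$-algebra, for instance the span of $\rho(G)$, and let $\cA'$ be its commutant.
A unitary $T$ \emph{decomposes} $\cA$ if
\begin{align*}
T^\dagger\cA T=\bigoplus_\lambda\ii_{m_\lambda}\otimes\cc^{d_\lambda\times d_\lambda},
\qquad\text{equivalently}\qquad
T^\dagger\cA' T=\bigoplus_\lambda\cc^{m_\lambda\times m_\lambda}\otimes\ii_{d_\lambda}.
\end{align*}
The Hilbert--Schmidt projection onto $\cA'$ is $P(X)=\ee_U[UXU^\dagger]$, with $U$ Haar-random in the unitary group of $\cA$.
In the group case one may also take $U=\rho(g)$.
The map $P$ is positive, unital, trace preserving and contractive in spectral norm, and $P(AXB)=AP(X)B$ for $A,B\in\cA'$.

Norms and adjoints of linear maps on matrices refer to the Hilbert--Schmidt inner product.
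Thus $\op{\Phi}=\max_{X\neq0}\fro{\Phi(X)}/\fro{X}$.
Projections are orthogonal, spectral projections are written as $\one_{X>\theta}$, and $\pol(Y)$ is the unitary polar factor of $Y$.
We use three standard facts~\cite{bhatia,daviskahan}.
\begin{itemize}
\item[(F1)] For Hermitian $A,B$ and $a<b$, one has $\op{\one_{A\leq a}\one_{B\geq b}}\leq\op{A-B}/(b-a)$.
\item[(F2)] Projections satisfy $\op{\pi-Q}=\max\{\op{(\ii-\pi)Q},\op{\pi(\ii-Q)}\}$.
If this is less than one, there is a unitary $S$ with $S\pi S^\dagger=Q$ and $\op{S-\ii}\leq\sqrt2\op{\pi-Q}$.
\item[(F3)] $\pol(Y)$ is a unitary closest to $Y$. Hence $\op{\pol(Y)-S}\leq2\op{Y-S}$ for every unitary $S$.
\end{itemize}

Throughout, we fix the constants
\begin{align*}
\xi:=3\cdot10^{-5},\qquad \eta:=25\xi,\qquad c:=3\cdot10^{-4}.
\end{align*}
Our algorithms access $\cA$ only through approximations of $P$.
For $\epsilon\leq\xi$, an \emph{$(\epsilon,q)$-twirl} is a random linear map $\Phi$ on $\cc^{n\times n}$ with $\Phi(X^\dagger)=\Phi(X)^\dagger$ such that, for every fixed $X$, each of the inequalities
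\begin{align}
\op{\Phi-P}&\leq2\xi,\label{eq:T1}\\
\op{\Phi(X)-P(X)}&\leq\epsilon\op{X}+\xi\op{X-P(X)}\label{eq:T2}
\end{align}
holds with probability at least $1-q$.
Eq.~\eqref{eq:T2} need not hold for all $X$ at once, which is why we draw a fresh twirl at each step.

\begin{proposition}
\label{prop:sampling}
Let $U$ be a random unitary in $\cA$ such that the map $X\mapsto\ee[UXU^\dagger]$ is within $\xi/(2\sqrt n)$ of $P$ in the norm $\op{\cdot}$.
Let $\tilde U$ be a random matrix with $\op{\tilde U-U}\leq\epsilon_0\leq10^{-5}$.
Take $r=\lceil128\,\xi^{-2}\log(2n^2/q)\rceil$ independent copies of the pair $(U,\tilde U)$.
Then
\begin{align}
\label{eq:batch}
\Phi(X)=\frac1r\sum_{a=1}^r\tilde U_aX\tilde U_a^\dagger
\end{align}
is a $(2.1\epsilon_0,q)$-twirl.
\end{proposition}

We also need to turn an approximate projection into a very accurate one.
Given the failure probability $p$, set $s:=\sqrt p/(4n)$, and let $t$ be the least integer with $20^{-t}\leq\eta s^2/4$.
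For a linear map $\Psi$ on a space of matrices, define the \emph{filter}
\begin{align*}
F[\Psi]:=f_t\Big(\frac{\Psi+\Psi^\dagger}{2}\Big),
\qquad
f_t(x):=\sum_{j=t+1}^{2t+1}\binom{2t+1}{j}x^j(1-x)^{2t+1-j}.
\end{align*}

\begin{proposition}
\label{prop:filter}
Let $P$ be a projection with $\op{\Psi-P}\leq\eta$.
Then there is a projection $\hat P$ of the same rank with $\op{\hat P-P}\leq2\eta$ and $\op{F[\Psi]-\hat P}\leq\eta s^2/4$.
\end{proposition}

\section{The splitting procedure}
\label{sec:split}

This section concerns a single block of size $k\leq n$.
Its commutant is a unital $*$-algebra $\cM\subset\cc^{k\times k}$, and within this section $P$ is the projection onto $\cM$.
For the analysis, choose a basis in which
\begin{align*}
\cM=\bigoplus_\lambda\cc^{m_\lambda\times m_\lambda}\otimes\ii_{d_\lambda},
\qquad
D:=\dim\cM=\sum_\lambda m_\lambda^2.
\end{align*}
A projection in $\cM$ has the form $Q=\bigoplus_\lambda Q_\lambda\otimes\ii_{d_\lambda}$.
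We write $Q\preceq Q'$ if $\rk Q_\lambda\leq\rk Q'_\lambda$ for all $\lambda$.

\subsection{Rounding to an invariant projection}
\label{sec:rounding}

For an arbitrary projection $\pi\in\cc^{k\times k}$, set
\begin{align*}
\pi^+:=\one_{P(\pi)>3/4},\qquad
\pi^-:=\one_{P(\pi)<1/4},\qquad
\nu(\pi):=k-\rk\pi^+-\rk\pi^-.
\end{align*}
The projections $\pi^\pm$ lie in $\cM$, and $\nu(\pi)$ counts the undecided eigenvalues.
The algorithm knows none of these.

\begin{algorithm}[H]
\caption{Rounding}
\label{alg:round}
\hspace*{\algorithmicindent}\textbf{Input:} a projection $\pi_0$, and Hermiticity-preserving maps $\Phi_1,\dots,\Phi_L$.
\begin{algorithmic}[1]
\For{$j=1,\dots,L$}
\State Compute $Y_j=\Phi_j(\pi_{j-1})$
\State Draw $\theta_j\in[2/5,3/5]$ uniformly and set $\pi_j=\one_{Y_j>\theta_j}$
\EndFor
\State \Return $\pi_L$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:round}
Assume that $\op{Y_j-P(\pi_{j-1})}\leq\eta$ for all $j$.
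The error in $Y_j$ may depend arbitrarily on what happened before $\theta_j$ is drawn.
Then, with probability at least $1-k2^{1-L}$, there is a projection $Q\in\cM$ with
\begin{align}
\label{eq:success}
\op{\pi_L-Q}\leq7\eta,\qquad \pi_0^+\preceq Q,\qquad \pi_0^-\preceq\ii-Q.
\end{align}
\end{theorem}

In this case we say that the rounding \emph{succeeds}.
The theorem follows from an analysis of one step.

\begin{proposition}
\label{prop:step}
Let $\pi$ be a projection, let $Y$ be Hermitian with $\op{Y-P(\pi)}\leq\eta$, and let $\sigma=\one_{Y>\theta}$ with $\theta$ uniform in $[2/5,3/5]$.
Then
\begin{enumerate}
\item[a)] $\op{(\ii-\sigma)\pi^+}\leq7\eta$ and $\op{\sigma\pi^-}\leq7\eta$,
\item[b)] $\pi^+\preceq\sigma^+$ and $\pi^-\preceq\sigma^-$,
\item[c)] $\ee_\theta[\nu(\sigma)]\leq50\eta\,\nu(\pi)\leq\nu(\pi)/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $B=P(\pi)$.
Part a) follows from (F1), since $\theta$ is at distance at least $3/20$ from both $1/4$ and $3/4$.

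For b), note that $\pi^+(\ii-P(\sigma))\pi^+=P(\pi^+(\ii-\sigma)\pi^+)$ has norm at most $49\eta^2<1/4$.
So the Rayleigh quotient of $P(\sigma)$ exceeds $3/4$ on the range of $\pi^+$.
The min-max principle, applied in each summand of $\cM$, gives $\pi^+\preceq\sigma^+$.
The argument for $\pi^-$ is symmetric.

For c), split the undecided eigenspaces at $\theta$:
\begin{align*}
R_+:=\one_{\theta<B\leq3/4},\qquad R_-:=\one_{1/4\leq B\leq\theta},\qquad Q:=\pi^++R_+.
\end{align*}
These projections lie in $\cM$.
Apply the inequality $(A+C)^\dagger(A+C)\leq2A^\dagger A+2C^\dagger C$ to $A=(\ii-\sigma)\pi^+$ and $C=(\ii-\sigma)R_+$, and then apply $P$.
This gives
\begin{align*}
Q(\ii-P(\sigma))Q\leq98\eta^2\,\ii+2H,\qquad H:=P\big(R_+(\ii-\sigma)R_+\big).
\end{align*}
The matrix $H$ is positive and has trace $\tr R_+(\ii-\sigma)$, so at most $10\tr R_+(\ii-\sigma)$ of its eigenvalues are $\geq1/10$.
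On vectors in the range of $Q$ that are orthogonal to the corresponding eigenvectors, the Rayleigh quotient of $\ii-P(\sigma)$ is at most $98\eta^2+1/5<1/4$.
Hence
\begin{align*}
\rk\sigma^+\geq\rk Q-10\tr R_+(\ii-\sigma).
\end{align*}
Symmetrically, $\rk\sigma^-\geq k-\rk Q-10\tr R_-\sigma$.

Let $u_1,\dots,u_{\nu(\pi)}$ be orthonormal eigenvectors of $B$ with eigenvalues $b_j\in[1/4,3/4]$.
Let $v_1,\dots,v_k$ be an orthonormal eigenbasis of $Y$ with eigenvalues $y_i$.
Adding the two rank bounds,
\begin{align*}
\nu(\sigma)\leq10\big(\tr R_+(\ii-\sigma)+\tr R_-\sigma\big)
=10\sum_{j}\sum_i|\langle v_i,u_j\rangle|^2\,\one[\text{exactly one of $y_i,b_j$ exceeds $\theta$}].
\end{align*}
The last event has probability at most $5|y_i-b_j|$.
By Cauchy--Schwarz,
\begin{align*}
\sum_i|\langle v_i,u_j\rangle|^2\,|y_i-b_j|\leq\|(Y-b_j\ii)u_j\|=\|(Y-B)u_j\|\leq\eta.
\end{align*}
Summing over $j$ proves c).
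\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:round}]
By c), $\ee[\nu(\pi_{L-1})]\leq k2^{1-L}$.
As $\nu$ is a non-negative integer, $\nu(\pi_{L-1})=0$ with probability at least $1-k2^{1-L}$.
In that case set $Q=\pi_{L-1}^+$, so that $\ii-Q=\pi_{L-1}^-$.
The norm bound in~\eqref{eq:success} follows from a) and (F2), and the other two claims from b).
\end{proof}

\subsection{Finding a balanced split}
\label{sec:seed}

Rounding may well end at $0$ or $\ii$.
We now choose $\pi_0$ so that, on average, both $\pi_0^+$ and $\pi_0^-$ hold a constant share of $\cM$.
By a \emph{standard Gaussian} element of a real space of Hermitian matrices, we mean one with independent $\mathcal N(0,1)$ coefficients in a Hilbert--Schmidt orthonormal basis.

\begin{algorithm}[H]
\caption{Splitting}
\label{alg:split}
\hspace*{\algorithmicindent}\textbf{Input:} Hermiticity-preserving linear maps $\Phi_0,\Phi_1,\dots,\Phi_L$ on $\cc^{k\times k}$.
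\begin{algorithmic}[1]
\State Draw a standard Gaussian Hermitian matrix $\Gamma\in\cc^{k\times k}$
\State Compute $X=F[\Phi_0](\Gamma)$ and $\pi_0=\one_{X>0}$
\State \Return the output of Alg.~\ref{alg:round} on $\pi_0,\Phi_1,\dots,\Phi_L$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:split}
Let $D\geq2$ and $\op{\Phi_0-P}\leq\eta$, and let the assumption of Thm.~\ref{thm:round} hold.
If the rounding succeeds with projection $Q$, let $D_1$ and $D_2$ be the dimensions of $Q\cM Q$ and $(\ii-Q)\cM(\ii-Q)$.
Otherwise let $D_1=D_2=0$.
Then
\begin{align*}
\ee[D_1^2+D_2^2]\leq(1-c)D^2.
\end{align*}
\end{theorem}

The proof uses the following estimate, in which $Z_\pm\geq0$ are the positive and negative parts of $Z=Z_+-Z_-$.

\begin{proposition}
\label{prop:gauss}
If $D\geq2$ and $Z$ is a standard Gaussian Hermitian element of $\cM$, then $\ee\min\{\fro{Z_+}^2,\fro{Z_-}^2\}\geq D/25$.
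\end{proposition}

\begin{proof}[Proof of Thm.~\ref{thm:split}]
Give a projection $Q\in\cM$ the weight $w(Q):=D^{-1}\sum_\lambda m_\lambda\rk Q_\lambda$.
Then $w(Q)+w(\ii-Q)=1$, and $\dim Q\cM Q=\sum_\lambda(\rk Q_\lambda)^2\leq w(Q)D$.
Let $x:=\min\{w(\pi_0^+),w(\pi_0^-)\}\in[0,1/2]$.
If the rounding succeeds, then $y:=w(Q)$ lies in $[x,1-x]$ by~\eqref{eq:success}, and so
\begin{align*}
D_1^2+D_2^2\leq\big(1-2y(1-y)\big)D^2\leq(1-x)D^2.
\end{align*}
The final bound is trivial if the rounding fails.
It remains to show that $\ee[x]\geq c$.

The matrix $Z:=P(\Gamma)$ is a standard Gaussian Hermitian element of $\cM$.
With $\hat P$ from Prop.~\ref{prop:filter}, the map $\hat P-P$ has rank at most $2D$.
Therefore $\fro{F[\Phi_0]-P}\leq2\eta\sqrt{2D}+k\eta s^2/4\leq4\eta\sqrt D$, and
\begin{align}
\label{eq:seed error}
\ee\fro{X-Z}^2=\fro{F[\Phi_0]-P}^2\leq16\eta^2D\leq D/400.
\end{align}

Let $(x_i,v_i)$ and $(z_j,u_j)$ be the eigenvalues and orthonormal eigenvectors of $X$ and $Z$.
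We have $\ii-\pi_0^+\leq4P(\ii-\pi_0)$ and $Z_+^2\in\cM$, so
\begin{align*}
\tr(\ii-\pi_0^+)Z_+^2
\leq4\tr(\ii-\pi_0)Z_+^2
=4\sum_{x_i\leq0<z_j}|\langle v_i,u_j\rangle|^2z_j^2
\leq4\sum_{i,j}|\langle v_i,u_j\rangle|^2(x_i-z_j)^2
=4\fro{X-Z}^2.
\end{align*}
The same holds with the signs reversed, using $\ii-\pi_0^-\leq4P(\pi_0)$.
As $Z^2\geq Z_\pm^2$, we obtain
\begin{align}
\label{eq:mass lower}
\tr\pi_0^\pm Z^2\geq\fro{Z_\pm}^2-4\fro{X-Z}^2.
\end{align}

For an upper bound, write $Z=\bigoplus_\lambda Z_\lambda\otimes\ii_{d_\lambda}/\sqrt{d_\lambda}$.
Each $Z_\lambda$ is a standard Gaussian Hermitian matrix of size $m_\lambda$, and Wick's formula gives $\ee\tr Z_\lambda^4=2m_\lambda^3+m_\lambda$.
Hence $\mu:=\sum_\lambda m_\lambda^{-1}\tr Z_\lambda^4$ has mean at most $3D$.
For every projection $Q\in\cM$, two applications of Cauchy--Schwarz give
\begin{align}
\label{eq:mass upper}
\tr QZ^2=\sum_\lambda\tr Q_\lambda Z_\lambda^2\leq\sum_\lambda\sqrt{\rk Q_\lambda\,\tr Z_\lambda^4}\leq\sqrt{w(Q)D\mu}.
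\end{align}
Combine~\eqref{eq:mass lower} and~\eqref{eq:mass upper} for the sign that attains the minimum in $x$, and take expectations.
By Prop.~\ref{prop:gauss} and~\eqref{eq:seed error},
\begin{align*}
\frac D{25}-\frac D{100}\leq\ee\sqrt{xD\mu}\leq D\sqrt{3\,\ee[x]}.
\end{align*}
Thus $\ee[x]\geq3\cdot10^{-4}=c$.
\end{proof}

\section{The full decomposition}
\label{sec:full}

By Thm.~\ref{thm:split}, $O(\log n)$ levels of splitting should reach the irreducible blocks.
However, each level multiplies the error by a constant, which would again lead to a polynomial loss in $n$.
We therefore reduce the error after every level.

\subsection{Polishing a basis}
\label{sec:polish}

A \emph{pattern} is the algebra $\cB$ of all matrices that are block diagonal for a given partition of $\{1,\dots,n\}$ into intervals.
Some blocks of the same size may be \emph{tied}, that is, required to be equal.
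The projection $\Pi$ onto $\cB$ erases the off-diagonal blocks and averages the tied ones.
It equals $\Pi(X)=\ee_V[VXV^\dagger]$, with $V$ Haar-random in the unitary group of $\cB'$.
A unitary $T$ is \emph{exact} for $\cB$ if $T^\dagger\cA T\subset\cB$.

To \emph{polish} a unitary $W$ with a twirl $\Phi$ is to replace it by
\begin{align}
\label{eq:polish}
W\pol(Y),\qquad Y:=\ee_V\big[W^\dagger\Phi(WVW^\dagger)WV^\dagger\big].
\end{align}
This average depends on the distribution of $V$ only through $\ee[V\otimes\bar V]$, which is the matrix of $\Pi$.
So it can be computed explicitly.
For the analysis, Carath\'eodory's theorem lets us take $V$ to be supported on a fixed set of at most $3n^4$ unitaries in $\cB'$.

\begin{proposition}
\label{prop:polish}
Let $T$ be exact for $\cB$ with $\op{W-T}\leq\delta\leq1/120$, and let~\eqref{eq:T2} hold for the matrices $WVW^\dagger$ with $V$ in this finite set.
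Then there are unitaries $R\in\cA'$ and $S\in\cB$ with
\begin{align*}
\op{W\pol(Y)-RTS^\dagger}\leq2\epsilon+\delta/2.
\end{align*}
\end{proposition}

The unitary $RTS^\dagger$ is again exact.
Replacing $T$ by it only conjugates each block of $T^\dagger\cA T$ by a unitary.

\begin{proof}
After a change of basis we may assume $W=\ii$.
We first choose a convenient exact unitary.
Let $S=\pol(\Pi(T))\in\cB$.
Since $\op{\Pi(T)-\ii}\leq\delta$, (F3) gives $\op{S-\ii}\leq2\delta$.
So $\hat T:=TS^\dagger=\ii+E$ is exact, with $\op{E}\leq3\delta$.
The matrix $\Pi(\hat T)=\Pi(T)S^\dagger$ is Hermitian, and unitarity gives $E+E^\dagger=-E^\dagger E$.
Therefore
\begin{align}
\label{eq:second order}
\Pi(E)=\Pi(E^\dagger)=-\tfrac12\Pi(E^\dagger E).
\end{align}

Each unitary $V\in\cB'$ is within $2\delta$ of $TVT^\dagger\in\cA'$, so $\op{V-P(V)}\leq4\delta$.
By~\eqref{eq:T2}, $Y$ is within $\epsilon+4\xi\delta$ of
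\begin{align*}
Y_0:=\ee_V[P(V)V^\dagger]=\ee_U\ee_V[UVU^\dagger V^\dagger]=\ee_U[U\,\Pi(U)^\dagger],
\end{align*}
where $U$ is Haar-random in the unitary group of $\cA$.
The unitary $\hat U:=\hat T^\dagger U\hat T$ lies in $\cB$, and so
\begin{align*}
\Pi(U)=\Pi\big((\ii+E)\hat U(\ii+E^\dagger)\big)=\hat U+\Pi(E)\hat U+\hat U\Pi(E^\dagger)+\Pi(E\hat UE^\dagger).
\end{align*}
By~\eqref{eq:second order}, $\op{\Pi(U)-\hat U}\leq2\op E^2\leq18\delta^2$.
Hence $Y_0$ is within $18\delta^2$ of $\ee_U[U\hat U^\dagger]=A\hat T$, where $A:=P(\hat T^\dagger)\in\cA'$.

Finally, $A^\dagger A-\ii=P(E)P(E)^\dagger-P(E^\dagger E)$ is a difference of positive matrices of norm at most $9\delta^2$.
So $A$ is within $9\delta^2$ of the unitary $R:=\pol(A)\in\cA'$.
Altogether $\op{Y-R\hat T}\leq\epsilon+4\xi\delta+27\delta^2$.
Now apply (F3) and $8\xi+54\delta\leq1/2$.
\end{proof}

\subsection{The complete algorithm}
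\label{sec:algorithm}

Given a pattern and a unitary $W$, let $W_i$ consist of the columns of $W$ that belong to block $i$.
If $T$ is exact, then $\rho_i(A):=T_i^\dagger AT_i$ is a $*$-representation of $\cA$.
Define
\begin{align*}
\Phi^{ij}(X):=W_i^\dagger\Phi(W_iXW_j^\dagger)W_j,
\qquad
P^{ij}(X):=T_i^\dagger P(T_iXT_j^\dagger)T_j=\ee_U[\rho_i(U)X\rho_j(U)^\dagger].
\end{align*}
The map $P^{ij}$ projects onto the intertwiners from $\rho_j$ to $\rho_i$.
In particular, $P^{ii}$ projects onto the commutant $\cM_i$ of block $i$.
Suppose that $\op{W-T}\leq5\xi$.
Exchanging the four factors of $W$ for factors of $T$ costs at most $20\xi$.
So~\eqref{eq:T1}, and~\eqref{eq:T2} for the input $W_iXW_j^\dagger$, respectively imply
\begin{align}
\label{eq:block}
\op{\Phi^{ij}-P^{ij}}\leq22\xi<\eta,
\qquad
\op{\Phi^{ij}(X)-P^{ij}(X)}\leq23\xi\op X\leq\eta\op X.
\end{align}

Alg.~\ref{alg:main} uses the parameters
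\begin{align*}
K:=\lceil c^{-1}\log(4n^4/p)\rceil,\qquad
L:=1+\lceil\log_2(4nK/p)\rceil,\qquad
M:=K(L+11)+2+\lceil\log_2(1/\tau)\rceil.
\end{align*}
Here $M$ is the total number of twirls.
The operation $\mathrm{clip}$ replaces each singular value $x$ of a matrix by $\min\{x,1\}$.
The algorithm aborts if a step is undefined.

\begin{algorithm}[H]
\caption{Decomposition}
\label{alg:main}
\hspace*{\algorithmicindent}\textbf{Input:} $\tau,p\in(0,1/2)$, and access to independent twirls.
\begin{algorithmic}[1]
\State Set $W=\ii$, with a single block
\For{$K$ rounds}
\State Draw twirls $\Phi_0,\dots,\Phi_L$
\State For each block $i$, run Alg.~\ref{alg:split} on $\Phi_0^{ii},\dots,\Phi_L^{ii}$ to obtain a projection $\pi^{(i)}$
\State Find unitaries $V_i$ with $V_i^\dagger\pi^{(i)}V_i=\ii\oplus0$, replace $W_i$ by $W_iV_i$, and cut block $i$ accordingly (dropping empty parts)
\State Polish $W$ ten times, with fresh twirls
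\EndFor
\State Draw twirls $\Phi,\Psi$, and $\Gamma\in\cc^{n\times n}$ with independent standard complex Gaussian entries
\State Compute $X_{ij}=F[\Phi^{ij}](\Gamma_{ij})$ for all pairs of blocks
\State For each $i$, let $j(i)$ be the least $j$ with $\fro{X_{ij}}>s/2$
\State For each block $i$ with $j=j(i)\neq i$, of size $d$, compute $Z_i=\mathrm{clip}\big(\sqrt d\,X_{ij}/\fro{X_{ij}}\big)$ and $\tilde J_i=\pol(\Psi^{ij}(Z_i))$
\State Replace $W_i$ by $W_i\tilde J_i$ for these blocks; then sort all blocks by $j(i)$, and tie those with equal $j(i)$
\State Polish $W$ a further $\lceil\log_2(1/\tau)\rceil$ times, with fresh twirls
\State \Return $W$ and, for each class of tied blocks, their size $d_\lambda$ and number $m_\lambda$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Run Alg.~\ref{alg:main} with independent $(\epsilon,q)$-twirls for $\cA$, where $\epsilon\leq\xi$ and $q\leq p/(12Mn^4)$.
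With probability at least $1-p$, it returns the correct pairs $(d_\lambda,m_\lambda)$ and a unitary $W$ with $\op{W-T}\leq4\epsilon+\tau$ for some $T$ that decomposes $\cA$.
\end{theorem}
\begin{proof}
From each twirl we need at most $3n^4$ instances of~\eqref{eq:T1} or~\eqref{eq:T2}, on inputs that are independent of that twirl.
Consider an idealized run, in which a twirl that violates one of them is replaced by $P$ just before it is used.
It agrees with the actual run except with probability $3n^4Mq\leq p/4$.
Every Gaussian matrix and every threshold remains independent of all that precedes it.
We analyze the idealized run.

\emph{The error stays bounded.}
By Thm.~\ref{thm:round}, a round in which~\eqref{eq:block} holds contains a failed rounding with probability at most $n2^{1-L}\leq p/(4K)$.
We claim that, until such a failure occurs, every round starts and ends with $\op{W-T}\leq5\xi$ for some exact $T$.
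Initially we take $T=\ii$.
Suppose that the bound holds at the start of a round, so that~\eqref{eq:block} applies, and that all roundings succeed.
Then $\pi^{(i)}$ is within $7\eta$ of a projection $Q_i\in\cM_i$.
By (F2), $Q_i=S_i\pi^{(i)}S_i^\dagger$ for a unitary $S_i$ with $\op{S_i-\ii}\leq10\eta$.
The unitary $T\bigoplus_iS_iV_i$ is exact for the refined pattern, and its distance from $W\bigoplus_iV_i$ is at most
\begin{align*}
5\xi+10\eta=255\xi<1/120.
\end{align*}
By Prop.~\ref{prop:polish}, ten polishing steps bring the distance to an exact unitary down to $4\epsilon+2^{-10}\cdot255\xi\leq4.25\xi$.
This proves the claim.
Some rounding therefore fails with probability at most $p/4$.

\emph{The blocks become irreducible.}
Let $\Lambda$ be the sum of $(\dim\cM_i)^2$ over the reducible blocks, that is, those with $\dim\cM_i\geq2$.
Set $\Lambda=0$ once a rounding has failed.
Initially $\Lambda\leq n^4$.
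An irreducible block has $Q_i\in\{0,\ii\}$ and is not cut.
The two parts of any other block have commutants isomorphic to $Q_i\cM_iQ_i$ and $(\ii-Q_i)\cM_i(\ii-Q_i)$, and polishing does not change their dimensions.
By Thm.~\ref{thm:split}, each round multiplies $\ee[\Lambda]$ by at most $1-c$.
After $K$ rounds, the integer $\Lambda$ is non-zero with probability at most $n^4e^{-cK}\leq p/4$.

\emph{Equivalent blocks are matched.}
Assume now that all $\rho_i$ are irreducible.
By Schur's lemma, $P^{ij}$ has rank one if $\rho_i\simeq\rho_j$ and vanishes otherwise.
By Prop.~\ref{prop:filter},
\begin{align*}
X_{ij}=z_{ij}u_{ij}+e_{ij},\qquad\fro{e_{ij}}\leq\tfrac14\eta s^2\fro\Gamma.
\end{align*}
For inequivalent blocks, the first term is absent.
For equivalent ones, $u_{ij}$ is a unit vector spanning the range of the projection $\hat P^{ij}$ from that proposition, and $z_{ij}$ is a standard complex Gaussian.
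We have $\Pr[|z_{ij}|<s]\leq s^2$, and $\Pr[\fro\Gamma>1/s]\leq n^2s^2$ by Markov's inequality.
So, except with probability $2n^2s^2=p/8$, all $|z_{ij}|\geq s$ and all $\fro{e_{ij}}\leq\eta s/4$.
Then $\fro{X_{ij}}>s/2$ if and only if $\rho_i\simeq\rho_j$, and $j(i)$ is the first block equivalent to block $i$.

\emph{Their bases are aligned.}
Let $j=j(i)\neq i$.
In Frobenius norm, $X_{ij}/\fro{X_{ij}}$ is within $\eta/2$ of a unit vector in the range of $\hat P^{ij}$.
Since $\op{\hat P^{ij}-P^{ij}}\leq2\eta$, that vector is within $2.1\eta$ of a unit vector in the range of $P^{ij}$.
By Schur's lemma, the latter equals $J_i/\sqrt d$ for a unitary intertwiner $J_i$.
Clipping is the Frobenius-nearest-point map onto the convex set of contractions, and this set contains $J_i$.
Hence $\op{Z_i}\leq1$ and $\fro{Z_i-J_i}\leq2.6\eta\sqrt d$.
It follows that
\begin{align*}
P^{ij}(Z_i)=\frac{\tr J_i^\dagger Z_i}{d}\,J_i
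\end{align*}
is within $3\eta$ of $J_i$ in \emph{spectral} norm.
By~\eqref{eq:block} and (F3), $\op{\tilde J_i-J_i}\leq8\eta$.

Replace $T_i$ by $T_iJ_i$, and sort the blocks as the algorithm does.
Since $J_i^\dagger\rho_i(A)J_i=\rho_j(A)$, tied blocks now carry identical irreducible representations, and different classes carry inequivalent ones.
So $T$ is exact for the tied pattern and decomposes $\cA$.
Its distance from $W$ is at most $5\xi+8\eta=205\xi<1/120$.
By Prop.~\ref{prop:polish}, the final polishing brings $W$ within $4\epsilon+\tau/120$ of a unitary that still decomposes $\cA$.
The four failure probabilities add up to less than $p$.
\end{proof}

\begin{remark}
Thm.~\ref{thm:main} also recovers noiseless subsystems from an approximately known quantum channel; see~\cite{ips} for the exact problem.
Let $\Psi$ be a unital channel within $\epsilon\leq10^{-9}$ of $P$ in the induced trace norm, for an unknown algebra $\cA$.
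The map $\Psi^\dagger-P$ has norm at most $\epsilon$ with respect to the spectral norm, and at most $2$ with respect to the trace norm.
By Riesz--Thorin interpolation, $\op{\Psi^\dagger-P}\leq\sqrt{2\epsilon}\leq2\xi$.
So $\Psi^\dagger$ is an $(\epsilon,0)$-twirl.
Given the matrix of $\Psi$, one can thus decompose $\cA$ to accuracy $4\epsilon+\tau$ in polynomial time.
\end{remark}

\section{Time complexity}
\label{sec:time}

We count exact arithmetic operations, including square roots, comparisons, and draws of uniform or Gaussian numbers.
In the setting of Result~\ref{res:main}, Prop.~\ref{prop:sampling} applies with $U=\rho(g)$ and $\tilde U=\tilde\rho(g)$.
Thm.~\ref{thm:main} then gives the claims on structure and accuracy, since $4\cdot2.1\epsilon_0\leq9\epsilon_0$.
The parameters $K,L,t,r$ are $O(\ell)$ and $M=O(\ell^2)$.
So the algorithm uses $Mr=O(\ell^3)$ samples.

For a twirl of the form~\eqref{eq:batch}, first compute $A_a=W^\dagger\tilde U_aW$.
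As long as no blocks are tied, $\Phi^{ij}(X_{ij})$ is the $(i,j)$ block of
\begin{align*}
\frac1r\sum_a\Pi(A_a)\,X\,\Pi(A_a)^\dagger.
\end{align*}
All maps $\Phi^{ij}$, or their adjoints, can therefore be applied at once with $O(r)$ matrix products.
A filter takes $O(t)$ such applications.
For any pattern, the matrix in~\eqref{eq:polish} is $Y=\frac1r\sum_aA_a\Pi(A_a)^\dagger$.
In total we need $O(\ell^3)$ products of $n\times n$ matrices.

The remaining work consists of $O(\ell^2)$ batches of Hermitian eigendecompositions, with the matrix sizes in a batch adding up to at most $2n$.
Here we compute $\pol(Y)$ as $Y(Y^\dagger Y)^{-1/2}$, where $Y$ is close to unitary.
We compute $\mathrm{clip}(X)$ by truncating the eigenvalues of $\left(\begin{smallmatrix}0&X\\X^\dagger&0\end{smallmatrix}\right)$ to $[-1,1]$.

Eigendecompositions can only be computed approximately.
We use the following result of Sobczyk~\cite{sobczyk}; see~\cite{banks} for an earlier randomized algorithm.
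Given a Hermitian $k\times k$ matrix $A$ and $\beta\in(0,1/2)$, one can deterministically compute $V$ and a real diagonal $\Delta$ with
\begin{align*}
\op{A-V\Delta V^\dagger}\leq\beta\op A,\qquad\op{V^\dagger V-\ii}\leq\beta,
\end{align*}
in $O(k^\omega\,\mathrm{polylog}(k/\beta))$ operations.
A recursive Cholesky factorization of $V^\dagger V$ makes $V$ exactly unitary in $O(k^\omega)$ operations, and moves it by $O(k\beta)$.
We treat computed polar factors in the same way.
So we obtain exact eigendecompositions of slightly perturbed matrices, and exactly unitary approximations to the polar factors.

Take $\beta$ to be a small constant times $\tau/n^3$.
The proofs leave room for the resulting errors:
\begin{enumerate}
\item Thm.~\ref{thm:split} uses only $\ee\fro{X-Z}^2\leq D/400$, while~\eqref{eq:seed error} gives $16\eta^2D<D/10^5$.
\item Thm.~\ref{thm:round} allows an error $25\xi$ in $Y_j$, while~\eqref{eq:block} gives $23\xi$.
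We draw $\theta_j$ after diagonalizing $Y_j$.
\item The alignment step rounds $2.6\eta$ up to $3\eta$ and $23\xi$ up to $\eta$, and it ends at distance $205\xi$, where $1/120>277\xi$ is allowed.
\item Polishing reaches $4.25\xi$ and $4\epsilon+\tau/120$, where $5\xi$ and $4\epsilon+\tau$ are needed.
Errors in successive polishing steps add up geometrically.
\end{enumerate}
The total cost is $O(n^\omega\,\mathrm{poly}(\ell))$.
This completes the proof of Result~\ref{res:main}.

\appendix

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Prop.~\ref{prop:sampling}]
Replacing each $\tilde U_a$ by $U_a$ changes $\Phi(X)$ by at most $2\epsilon_0+\epsilon_0^2\leq2.1\epsilon_0\leq\xi$ times the norm of $X$, in both the spectral and the Frobenius norm.
It therefore suffices to show that the noiseless average $\Phi_*$ satisfies $\op{\Phi_*-P}\leq\xi$ and $\op{\Phi_*(X)-P(X)}\leq\xi\op{X-P(X)}$, each with probability at least $1-q$.

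We use the matrix Hoeffding inequality~\cite[Thm.~1.3]{tropp}, applied to Hermitian dilations.
For independent centered $k\times k$ matrices with $\op{Z_a}\leq2$, it gives
\begin{align*}
\Pr\Big[\Big\|\frac1r\sum_aZ_a\Big\|_\infty\geq\frac\xi2\Big]\leq2k\,e^{-r\xi^2/128},
\end{align*}
which is at most $q$ for $k\leq n^2$.
Let $\bar\Phi=\ee[\Phi_*]$.
Taking for $Z_a$ the maps $U_a(\cdot)U_a^\dagger-\bar\Phi$ proves the first bound.

For the second, let $X_0=X-P(X)$, and assume by scaling that $\op{X_0}=1$ (the case $X_0=0$ is trivial).
Since $U_a\in\cA$, we have $\Phi_*(X)-P(X)=\Phi_*(X_0)$.
Its mean satisfies $\op{\bar\Phi(X_0)}\leq\fro{(\bar\Phi-P)(X_0)}\leq\xi/2$.
Now take $Z_a=U_aX_0U_a^\dagger-\bar\Phi(X_0)$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:filter}]
The self-adjoint map $S=(\Psi+\Psi^\dagger)/2$ is within $\eta$ of $P$.
By Weyl's inequality, $\rk P$ of its eigenvalues are within $\eta$ of $1$, and the others are within $\eta$ of $0$.
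So $\hat P:=\one_{S>1/2}$ has the same rank as $P$, and $\op{\hat P-P}\leq\op{\hat P-S}+\eta\leq2\eta$.
For $|x|\leq\eta$,
\begin{align*}
|f_t(x)|\leq4^t\eta^{t+1}(1+\eta)^t\leq20^{-t}.
\end{align*}
Together with $1-f_t(x)=f_t(1-x)$, this gives $\op{f_t(S)-\hat P}\leq20^{-t}\leq\eta s^2/4$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:gauss}]
The minimum equals $(\fro Z^2-|h(Z)|)/2$, where $h(Z):=\fro{Z_+}^2-\fro{Z_-}^2=\tr Z|Z|$.
The function $h$ is odd and continuously differentiable, with gradient $2|Z|$.
The Gaussian Poincar\'e inequality gives $\ee[h^2]\leq4\,\ee\fro Z^2=4D$.
So the minimum has mean at least $D/2-\sqrt D$, which is at least $D/25$ for $D\geq5$.

For $2\leq D\leq4$, take non-zero projections $Q_1,Q_2\in\cM$ with $Q_1Q_2=0$.
The variables $g_i=\tr(Q_iZ)/\fro{Q_i}$ are independent standard Gaussians, and $-\fro{Z_-}\leq g_i\leq\fro{Z_+}$.
The minimum is therefore at least $\min\{g_1^2,g_2^2\}\,\one[g_1g_2<0]$.
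This has mean $\frac12(1-\frac2\pi)>\frac4{25}$.
\end{proof}

\section{Extension to fixed generators}
\label{app:generators}

Here we prove Result~\ref{res:generators}.
Let $\cA$ be the $*$-algebra generated by $U_1,\dots,U_h$, and let $\tilde U_j$ be the given approximations.

\subsection{The algorithm}

Let a random letter equal $\ii$ with probability $1/2$, and otherwise be uniform among $U_1^{\pm1},\dots,U_h^{\pm1}$.
Conjugation by a random letter has a mean $S$ that is positive semi-definite, fixes $\cA'$, and satisfies
\begin{align*}
\langle X,X-S(X)\rangle=\frac1{4h}\sum_j\fro{[U_j,X]}^2.
\end{align*}
Hence $\op{S^k-P}\leq(1-\gamma/4)^k\leq\xi/(2\sqrt n)$ for $k=\lceil4\gamma^{-1}\log(2\sqrt n/\xi)\rceil$.

Let $U$ be a product of $k$ independent letters, and let $\tilde U$ be the same word in the matrices $\tilde U_j$ and $\tilde U_j^\dagger$.
If $2k\epsilon_0\leq10^{-5}$, then $\op{\tilde U-U}\leq(1+\epsilon_0)^k-1\leq2k\epsilon_0$, and Prop.~\ref{prop:sampling} applies.
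Thm.~\ref{thm:main} yields a decomposition with accuracy $18k\epsilon_0+\tau$.
Each of the $O(\ell^3)$ samples costs $k=O(\gamma^{-1}\log n)$ matrix products, and the remaining cost is as in Sec.~\ref{sec:time}.
This proves the first part.

\subsection{The obstruction}

In a rooted tree, sending each vertex to the edge that points towards the root matches all edges with all vertices but one.
This matching almost commutes with the symmetries of the tree.
It is the operator of index one used by Pimsner--Voiculescu and Julg--Valette in $K$-theory~\cite{pv,jv}.
We rotate slowly along this matching inside an expander of large girth, which moves a single dimension from one block to another.

Let $G=\mathrm{SL}_2(\mathbb F_q)$ for a large prime $q$, with $N=|G|$ and generators $a=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$, $b=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$.
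Write $|g|$ for the word length.
We use two known facts, with constants independent of $q$.
\begin{enumerate}
\item The Cayley graph has girth $\Omega(\log N)$~\cite{margulis}.
So there is an integer $R=\Omega(\log N)$ such that reduced words of length at most $2R$ represent distinct elements.
In particular, $N\geq3^{2R}$, and at most $2\sqrt N$ elements have $|g|\leq R$.
\item The Cayley graphs are expanders~\cite{bg}.
So every vector $v$ in a unitary representation of $G$ is within $O(\|av-v\|+\|bv-v\|)$ of an invariant vector.
\end{enumerate}
Let $\Omega=G\sqcup(G\times\{a,b\})$ be the set of vertices and edges, where the edge $(g,x)$ joins $g$ to $gx$.
The group acts freely on $\Omega$ by left multiplication.
For $1\leq|g|\leq R$, let $e(g)$ be the last edge on the shortest path from $1$ to $g$.
The map $e$ is injective.
If $x\in\{a,b\}$, $1\leq|g|<R$ and $xg\neq1$, then the reduced words for $g$ and $xg$ end in the same letter, and so
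\begin{align}
\label{eq:equivariant}
e(xg)=x\cdot e(g).
\end{align}

The first quadruple acts on $\cc^\Omega\simeq\cc^{3N}$ as follows:
\begin{itemize}
\item $U_1$ and $U_2$ are the permutation matrices of $a$ and $b$.
\item $U_3$ is a diagonal matrix of signs, equal to $+1$ at $g$ and at $e(g)$ whenever $1\leq|g|<R$.
We require that every $G$-orbit of pairs of distinct points of $\Omega$ contains at least $N/10$ pairs with opposite signs.
\item $U_4$ swaps $(g,a)$ with $(g,b)$ for all $g$ with $|g|\geq R$, and fixes all other points.
\end{itemize}
To see that $U_3$ exists, choose the unconstrained signs at random.
An orbit has $N$ pairs, and each point lies in at most two of them.
So it contains at least $(N-8\sqrt N)/3\geq N/4$ disjoint pairs of unconstrained points.
By Chernoff's bound, the requirement fails for this orbit with probability $e^{-\Omega(N)}$, and there are at most $9N$ orbits.

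\begin{proposition}
\label{prop:gap}
The commutant of $U_1,\dots,U_4$ is spanned by the projections onto the vertices and onto the edges.
The quadruple has a gap $\gamma_1>0$ independent of $q$.
\end{proposition}
\begin{proof}
Both projections commute with all $U_j$.
Given $X$, let $\delta=\max_j\fro{[U_j,X]}$.
It suffices to show that $X$ is within $O(\delta)$ of their span in Frobenius norm.

By expansion, $X$ is within $O(\delta)$ of a matrix $X_1$ whose entries are constant on $G$-orbits.
Let $X_2$ be the diagonal part of $X_1$.
By the choice of signs,
\begin{align*}
\tfrac4{10}\fro{X_1-X_2}^2\leq\fro{[U_3,X_1]}^2=O(\delta^2).
\end{align*}
The matrix $X_2$ takes one value on the vertices, and values $\beta_a,\beta_b$ on the two kinds of edges.
At least $N/2$ elements have $|g|\geq R$, so $N|\beta_a-\beta_b|^2\leq\fro{[U_4,X_2]}^2=O(\delta^2)$.
The left-hand side is twice the squared distance of $X_2$ from the span.
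\end{proof}

\begin{proposition}
\label{prop:index}
There is a projection $Q$ of rank $N-1$ with $\op{U_jQU_j^\dagger-Q}\leq2/(R-1)$ for $j=1,\dots,4$.
\end{proposition}
\begin{proof}
For $g\neq1$, set
\begin{align*}
\varphi_g:=\frac\pi2\max\Big\{0,\frac{R-|g|}{R-1}\Big\},
\qquad
\psi_g:=\cos\varphi_g\,|g\rangle+\sin\varphi_g\,|e(g)\rangle,
\end{align*}
where the second term is absent for $|g|\geq R$.
Let $H_g$ be spanned by $|g\rangle$ and, if $|g|\leq R$, by $|e(g)\rangle$.
These spaces are mutually orthogonal, and $\psi_g\in H_g$.
So the projection $Q$ onto the span of the $\psi_g$ has rank $N-1$.
The matrices $U_3$ and $U_4$ fix every $\psi_g$, and hence commute with $Q$.

Let $U$ be the permutation matrix of $x\in\{a,b\}$.
For $g\neq1,x^{-1}$, eq.~\eqref{eq:equivariant} shows that $U\psi_g$ lies in $H_{xg}$.
Its angle with $\psi_{xg}$ is $|\varphi_g-\varphi_{xg}|\leq2/(R-1)$.
The remaining vector is $\psi_{x^{-1}}=|(x^{-1},x)\rangle$, which $U$ maps exactly to $|(1,x)\rangle=\psi_x$.
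So $UQU^\dagger$ and $Q$ are both direct sums of rank-one projections, one in each $H_g$, and corresponding summands differ by at most $2/(R-1)$.
\end{proof}

We can now construct the second quadruple.
By (F2), there are unitaries $S_j$ with $S_jU_jQU_j^\dagger S_j^\dagger=Q$ and $\op{S_j-\ii}=O(1/R)$.
The unitaries $V_j:=S_jU_j$ commute with $Q$, and $\op{V_j-U_j}=O(1/\log N)$.

By Prop.~\ref{prop:gap}, the third smallest eigenvalue of the quadratic form $X\mapsto\frac14\sum_j\fro{[U_j,X]}^2$ is at least $\gamma_1$.
Replacing $U_j$ by $V_j$ changes this form by $O(1/R)$ in norm.
For large $q$, its third smallest eigenvalue thus stays above $\gamma_0:=\gamma_1/2$.
The kernel of the new form contains $Q$ and $\ii-Q$, and is therefore spanned by them.
So the $V_j$ have gap $\gamma_0$ and exactly two irreducible components, of dimensions $N-1$ and $2N+1$.
Those of the $U_j$ have dimensions $N$ and $2N$.
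This completes the proof of Result~\ref{res:generators}.

\end{document}
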